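# Dimension-Free Pareto Portfolios for Sensitive Groups Named after Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for fairness without sensitive groups bound the risk of every sufficiently large group. They can still fall far short of the model that would have been trained had the groups been known. We ask how many models must be kept so that, whichever groups are named later, one of them is nearly as good as that model. For convex Lipschitz losses, the answer depends on neither the dimension nor the size of the population. In normalized units, there are $N$ models such that every model is matched by one of them, on all groups $g$ at once, up to an excess risk of $(\sqrt{\log(1/P(g))}+7)/\sqrt{\log N}$. The construction uses no group labels and no group size parameter, and its leading constant is optimal. For accuracy $\delta$ on groups of mass at least $\rho$, the worst-case number of models is $\rho^{-\lfloor 1/\delta^2\rfloor+o(1)}$ as $\rho\to0$, whenever $1/\delta^2$ is not an integer. We also show that a low-dimensional subspace cannot replace the list, and that learning the list takes $\Theta(\log(1/\rho)/(\rho\delta^3))$ records.

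## 1 Introduction

A federation often has to train a model before anyone has decided which groups it must protect. Papadaki et al. (2024) address this with the relaxed conditional value-at-risk (RCVaR), a mixture of the mean loss and the mean loss of the worst-off fraction $\rho$ of the population. Its minimizers are Pareto optimal, and they come with a bound on the risk of every group of mass at least $\rho$, including groups defined after deployment.

Once a sensitive attribute has been named, there is a second natural benchmark: the best model that could have been trained with its labels. No single model can meet this benchmark for every attribute, and varying the two parameters of RCVaR need not help (Example 3.3). This leads to our question. *How many models must a federation prepare, without group labels, to be ready for every later definition of the groups?*

The question is about the size of a Pareto frontier with one objective for each subset of the population. One might expect the answer to be exponential in the dimension, since convex Lipschitz losses can have exponentially many well-separated profiles of group risks. However, a replacement model is allowed to do better than the model it replaces. We show that this asymmetry removes the dimension entirely.

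**Main Contributions.** Consider convex $G$-Lipschitz losses on a set of radius $M$. For an accuracy $\delta$ and a group size $\rho$, write
$$\kappa=(GM/\delta)^2,\qquad L=\log(1/\rho).$$

1. We construct $N$ models that approximately dominate every model, on groups of all sizes simultaneously (Theorem 5.4). To our knowledge, this is the first such bound for general convex losses that is free of the dimension, the population size and the number of groups.
2. We show that the logarithm of the required number of models is $(1+o(1))\kappa L$ as $\kappa,L\to\infty$. For fixed non-integer $\kappa$, we determine the number itself up to one logarithmic factor (Theorem 6.1).
3. We prove that even the linear span of the models must have dimension $e^{\Omega(\kappa L)}$, and that $\Theta(\kappa^{3/2}L/\rho)$ records are necessary and sufficient to learn them (Theorems 5.6 and 6.2). Both lower bounds hold for smooth losses and minimax fairness over one binary attribute.

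## 2 Related Work

**Fairness without Sensitive Groups.** Hashimoto et al. (2018), Martinez et al. (2021) and Papadaki et al. (2024) train one model against the worst group of a given size. Minimax methods such as those of Mohri et al. (2019) and Papadaki et al. (2022) need the partition during training. Multi-group learning (Tosh and Hsu, 2022) competes with the best model for each group in a known family, using predictors that can consult group membership. We compete with group-aware training over all measurable groups, using models from the original class.

**Approximate Pareto Sets.** The general bound of Papadimitriou and Yannakakis (2000) is exponential in the number of objectives. Compton et al. (2026) study multiplicative covers of convex sets, with bounds that depend on the number of coordinates. Gupta et al. (2023), from whom we take the word *portfolio*, treat families of symmetric fairness objectives. Wegel et al. (2026) use additive Pareto covers of a collection of tasks to learn new tasks. Definition 3.1 is the same kind of cover, with every large group as a task.

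**Covering Numbers.** The closest results concern linear losses. For these, dimension-free covers follow from the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986), and Zhang (2002) derives covers from online mistake bounds. Those covers are two-sided. They have no analogue for general convex losses, where uniform convergence depends on the dimension (Shalev-Shwartz et al., 2009; Feldman, 2016). Theorem 5.4 can be read as a one-sided dual Sudakov inequality for convex functions.

**Techniques.** Our basic step is the perceptron argument (Novikoff, 1962), in its form for convex inequalities (Polyak, 2001). We also use online-to-batch conversion (Littlestone, 1989). Random sets that cover each fixed hypothesis appear in Beimel et al. (2013) and Hopkins et al. (2024), and the latter separate them from sets that cover all hypotheses at once. Covering in two steps is familiar from asymmetric $k$-center algorithms (Panigrahy and Vishwanathan, 1998). Our lower bounds adapt the counting of sparse vectors (Schütt, 1984) and Feldman's use of random subsets of a code.

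## 3 Problem Formulation

### 3.1 Groups and Risks

Let $Z\sim P$ be a record from the mixture of the clients' distributions. Let $\ell(\theta;Z)$ be the loss of a model $\theta\in\Theta\subset\mathbb R^d$. The variable $Z$ may include the client index and attributes that are never observed, provided that the loss ignores them.

A *group* is any measurable set $g$ with $P(g)>0$. Its risk is
$$R_g(\theta)=\mathbb E[\ell(\theta;Z)\mid Z\in g].$$
Throughout, $\rho\in(0,1)$ and logarithms are natural.

### 3.2 Portfolios

**Definition 3.1 (Pareto portfolio).** A set $F\subseteq\Theta$ is a $(\rho,\delta)$-Pareto portfolio if for every $\theta\in\Theta$ there is $\theta'\in F$ such that $R_g(\theta')\le R_g(\theta)+\delta$ for all groups with $P(g)\ge\rho$.

**Definition 3.2 (Minimax portfolio).** Let $V_g=\max\{R_g,R_{g^c}\}$. A set $F\subseteq\Theta$ is a $(\rho,\delta)$-minimax portfolio if for every $g$ with $\rho\le P(g)\le1-\rho$ there is $\theta'\in F$ such that $V_g(\theta')\le\min_\Theta V_g+\delta$.

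The first property implies the second. Our upper bounds establish the first, while Theorem 6.2 gives lower bounds for the second.

**Connections to Group-Aware Training.** In Definition 3.1, $\theta$ may be the output of any group-aware method. A Pareto portfolio therefore contains a $\delta$-optimal minimax model for every family of groups of mass at least $\rho$, whether or not they overlap. It also contains a $\delta$-optimal model for every weighted average of their risks.

**Connections to RCVaR.** The objective of Papadaki et al. (2024) is
$$(1-\epsilon)\,\mathrm{CVaR}_{1-\rho}(\ell(\theta;Z))+\epsilon\,\mathbb E\,\ell(\theta;Z),\qquad \mathrm{CVaR}_{1-\rho}(X)=\min_c\Big\{c+\frac{\mathbb E(X-c)_+}{\rho}\Big\}.$$
For atomless $P$, the inequality in Definition 3.1 says that $\mathrm{CVaR}_{1-\rho}(\ell(\theta';Z)-\ell(\theta;Z))\le\delta$. The adversary is thus the same, but it acts on differences of losses. This change matters.

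**Example 3.3.** Let $\Theta$ be the unit ball of $\mathbb R^m$. Half of the population has loss $0$. The rest is split evenly into groups $g_1,\dots,g_m$, with loss $3-\theta_i$ on $g_i$.

Averaging a model over coordinate permutations does not increase RCVaR. For $\epsilon>0$, the objective at $t\mathbf 1$ is strictly decreasing in $t$. Hence $\mathbf 1/\sqrt m$ is the unique minimizer for every $\epsilon>0$ and every group size parameter. On the other hand, $V_{g_i}(\theta)=3-\theta_i$. The entire RCVaR family therefore misses the group-aware optimum by $1-1/\sqrt m$.

## 4 Construction Method

We describe two algorithms, in units where subgradients have norm at most one and $\Theta$ lies within distance one of a point $\theta_0\in\Theta$. Both use the projected step
$$T_\alpha(x;z)=\mathrm{proj}_\Theta\big(x-\alpha\nabla\ell(x;z)\big).$$
The client holding $z$ can compute this step locally.

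### 4.1 Sampling Models by a Random Walk

The first algorithm takes a random number of steps of random lengths. Independent runs supply the members of the portfolio.

> **Algorithm 1: Random-Walk Model**
>
> **Input:** resolution $\lambda>0$.
> 1. Set $x=\theta_0$.
> 2. Draw $J\in\{0,1,2,\dots\}$ with $\Pr(J=j)=2^{-j-1}$.
> 3. If $J=0$, **output** $x$.
> 4. Otherwise draw a fresh $Z\sim P$, set $x\leftarrow T_{J/\sqrt\lambda}(x;Z)$, and return to step 2.

### 4.2 Storing a Portfolio through a Small Sample

The second algorithm reuses records. Each model is named by a block of records and a short list of positions in that block.

> **Algorithm 2: Block Portfolio**
>
> **Inputs:** step size $\alpha$, block length $b$, number of blocks $Q$.
> 1. Draw $Q$ independent blocks, each consisting of $b$ independent records.
> 2. For a block $(z_1,\dots,z_b)$ and a set $I\subseteq[b]$, start from $x_1=\theta_0$. Set $x_{t+1}=T_\alpha(x_t;z_t)$ if $t\in I$, and $x_{t+1}=x_t$ otherwise. Define $\bar x_I=\frac1b\sum_{t=1}^bx_t$.
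>
> **Output:** the models $\bar x_I$, over all blocks and all $I$ with $|I|<1/\alpha^2$.

The output need not be enumerated. Any member can be recovered from its name with fewer than $1/\alpha^2$ client updates.

## 5 Algorithmic Analysis

We use two assumptions. Neither smoothness nor similarity between clients is required.

**Assumption 5.1.** The set $\Theta$ is closed and convex, and some $\theta_0\in\Theta$ satisfies $\|\theta-\theta_0\|\le M$ for all $\theta\in\Theta$.

**Assumption 5.2.** Each $\ell(\cdot;z)$ is convex, with a subgradient $\nabla\ell(\theta;z)$ of norm at most $G$ at every $\theta\in\Theta$. The maps $\ell$ and $\nabla\ell$ are jointly measurable, and $\ell(\theta_0;Z)$ is integrable.

Rescaling reduces to $G=M=1$. We use these units in all lemmas, algorithm parameters and proofs. The proofs for this section are in Appendix B.

### 5.1 Guarantee for Algorithm 1

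Let $\mu_\lambda$ be the output distribution of Algorithm 1. Let $D_\lambda(\theta)$ be the set of $x\in\Theta$ such that
$$P\big(\ell(x;Z)-\ell(\theta;Z)>j/\sqrt\lambda\big)\le2^{j+1}e^{-j^2}\quad\text{for all integers }j\ge1.\tag{1}$$

**Lemma 5.3 (One target).** For every $\theta\in\Theta$ and $\lambda>0$:

1. $\mu_\lambda(D_\lambda(\theta))\ge e^{-\lambda}/2$.
2. Every $x\in D_\lambda(\theta)$ satisfies $R_g(x)-R_g(\theta)\le\big(\sqrt{\log(1/P(g))}+3\big)/\sqrt\lambda$ for all groups $g$.

A union bound over targets would bring back the dimension. We avoid it by applying the lemma twice, at two different resolutions.

**Theorem 5.4 (All models and all groups).** Let Assumptions 5.1 and 5.2 hold. For every integer $N\ge2$ there is $F\subseteq\Theta$, with $|F|\le N$, that has the following property. For every $\theta\in\Theta$ there is $\theta'\in F$ such that
$$R_g(\theta')\le R_g(\theta)+GM\,\frac{\sqrt{\log(1/P(g))}+7}{\sqrt{\log N}}\qquad\text{for every group }g.\tag{2}$$
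If $\log N>49$, then $N$ independent runs of Algorithm 1 with $\lambda=(\sqrt{\log N}-1)^2$ give such a set with probability at least $1-1/N$.

**Interpretation of Theorem 5.4.** The same replacement $\theta'$ serves groups of every size, so no value of $\rho$ has to be chosen in advance. In particular, there is always a $(\rho,\delta)$-Pareto portfolio with
$$\log|F|\le\kappa(\sqrt L+7)^2+1.\tag{3}$$
Both convexity and the one-sided form of (2) are essential. Without either, $e^{\Omega(d)}$ models can be necessary at constant $\rho$ and $\delta$ (Appendix A).

### 5.2 Sample Complexity of Algorithm 2

**Lemma 5.5 (One block).** Fix $\theta\in\Theta$ and $u>0$. With probability at least $1-e^{-u}$, a given block produces a model $\bar x_I$, with $|I|<1/\alpha^2$, such that
$$R_g(\bar x_I)-R_g(\theta)\le\alpha+\frac{1/\alpha+2u}{\rho b}\qquad\text{whenever }P(g)\ge\rho.$$

**Theorem 5.6 (Learning a portfolio).** Let Assumptions 5.1 and 5.2 hold, and let $\kappa>1$ and $\zeta\in(0,1)$. With suitable parameters, Algorithm 2 uses
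$$n=O\Big(\frac{\kappa^{3/2}\log(e/\rho)+\kappa^{1/2}\log(1/\zeta)}{\rho}\Big)$$
records and returns a $(\rho,\delta)$-Pareto portfolio $F$ with probability at least $1-\zeta$. Its size satisfies $\log|F|=O(\kappa\log(e/\rho)+\log\log(3/\zeta))$.

**Interpretation of Theorem 5.6.** The guarantee covers groups chosen after inspecting both the sample and the portfolio. If the attribute is fixed independently of the sample, Lemma 5.5 shows that $O(\kappa/\rho)$ records suffice at constant confidence. The next section shows that the additional factor $\sqrt\kappa\,L$ is unavoidable.

## 6 Optimality Results

The proofs for this section are in Appendix C.

### 6.1 The Number of Models

Let $N^*(\rho,\delta)$ be the smallest $N$ such that every problem satisfying Assumptions 5.1 and 5.2, in any dimension, has a $(\rho,\delta)$-Pareto portfolio of size at most $N$.

**Theorem 6.1 (Sharp size).**

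1. For all $\kappa\ge2$ and $\rho\in(0,1)$,
$$(\kappa-2)(L-5\sqrt L)\le\log N^*(\rho,\delta)\le\kappa(\sqrt L+7)^2+1.$$
2. For each non-integer $\kappa>1$ there are $c_\kappa,C_\kappa>0$ such that, for all $\rho\in(0,1)$,
$$c_\kappa\,\rho^{-\lfloor\kappa\rfloor}\le N^*(\rho,\delta)\le C_\kappa\,\rho^{-\lfloor\kappa\rfloor}\log(e/\rho).$$

Both lower bounds hold for affine losses.

**Interpretation of Theorem 6.1.** Part 1 shows that the coefficient of $\sqrt{\log(1/P(g))}$ in (2) cannot be reduced. To leading order, the worst convex losses need no more models than the worst linear ones. Part 2 shows that at fixed accuracy the number of models is polynomial in $1/\rho$, with a degree that jumps at $\delta=GM/\sqrt k$ for integers $k$.

### 6.2 Subspaces and Sample Size

For linear losses, all group-optimal models can be approximated in a subspace spanned by leading principal directions of the gradients. One might hope to store such a subspace in general. The next result rules this out, and also shows that Theorem 5.6 is tight.

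**Theorem 6.2 (Lower bounds for one binary attribute).** Let $\kappa\ge2\cdot10^4$ and $\rho\le2^{-10}$. The following statements hold for losses that satisfy our assumptions, are $(G/M)$-smooth, and take values in $[0,4GM]$.

1. There is a problem for which every $(\rho,\delta)$-minimax portfolio spans a linear space of dimension at least $\rho^{-\kappa/1600}/100$.
2. There is an absolute constant $c>0$ with the following property. For every $N\ge2$ there is a loss in dimension $O(\kappa/\rho+\log N)$ such that any algorithm returning at most $N$ models from $n\le c\,\kappa^{3/2}L/\rho$ independent records fails, for some $P$, to return a $(\rho,\delta)$-minimax portfolio with probability greater than $1/2$.

**Interpretation of Theorem 6.2.** The sample bound holds however large $N$ is, as long as $N$ does not depend on the dimension. In the hard instance, helping most members of a group harms a fraction of order $1/\sqrt\kappa$ of that group. The harm can be avoided by moving in a direction that only the affected records reveal. Since there are exponentially many such groups, a small sample misses this direction for at least one of them.

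## 7 Conclusions and Limitations

For convex losses, a federation can prepare for every future definition of its sensitive groups with a number of models that is independent of the dimension. We determined the leading constant in the logarithm of this number, and the order of the sample size needed to learn the models.

The results are theoretical and concern the worst case. The portfolios are exponential in $\kappa$, although Algorithm 2 stores them compactly. Selecting a member requires information about the groups once they are named, and we do not give an efficient search procedure for groups chosen after seeing the sample. In Theorem 6.1(2), we leave open the integer values of $\kappa$ and whether the logarithmic factor is necessary.

## References

- Beimel, A., Nissim, K., and Stemmer, U. (2013). Characterizing the sample complexity of private learners. *ITCS*.
- Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
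- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.
- Gupta, S., Moondra, J., and Singh, M. (2023). Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.
- Hashimoto, T., Srivastava, M., Namkoong, H., and Liang, P. (2018). Fairness without demographics in repeated loss minimization. *ICML*.
- Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. (2024). Realizable learning is all you need. *TheoretiCS*.
- Littlestone, N. (1989). From on-line to batch learning. *COLT*.
- Martinez, N., Bertran, M., Papadaki, A., Rodrigues, M., and Sapiro, G. (2021). Blind Pareto fairness and subgroup robustness. *ICML*.
- Mohri, M., Sivek, G., and Suresh, A. T. (2019). Agnostic federated learning. *ICML*.
- Novikoff, A. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
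- Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS*.
- Panigrahy, R. and Vishwanathan, S. (1998). An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem. *Journal of Algorithms*.
- Papadaki, A., Martinez, N., Bertran, M., Sapiro, G., and Rodrigues, M. (2022). Minimax demographic group fairness in federated learning. *FAccT*.
- Papadaki, A., Martinez, N., Bertran, M., Sapiro, G., and Rodrigues, M. (2024). Federated fairness without access to sensitive groups. arXiv:2402.14929.
- Papadimitriou, C. and Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. *FOCS*.
- Polyak, B. T. (2001). Random algorithms for solving convex inequalities. *Studies in Computational Mathematics*.
- Schütt, C. (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*.
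- Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2009). Stochastic convex optimization. *COLT*.
- Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*.
- Wegel, T., Di Gennaro, F., So, G., and Yang, F. (2026). Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997.
- Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *JMLR*.

## Appendix A: The Roles of Convexity and One-Sidedness

We use the function of Feldman (2016). Take $m=e^{\Omega(d)}$ unit vectors $v_i\in\mathbb R^d$ with pairwise inner products at most $1/2$. For a uniformly random set $A\subseteq[m]$, define on the unit ball
$$f(\theta;A)=\max\Big\{0,\ \max_{i\in A}\langle\theta,v_i\rangle-\tfrac12\Big\}.$$
Let $g_i=\{A:i\in A\}$, which has mass $1/2$.

Under the convex loss $f$, we have $R_{g_i}(v_i)=1/2$ and $R_{g_i}(v_j)=1/4$ for $j\ne i$. Approximating all these group risks from both sides to within $1/10$ therefore takes $m$ models.

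Under the nonconvex $1$-Lipschitz loss $1/2-f$, we have $R_{g_i}(v_i)=0$. Given $\theta$, let $a_1\ge a_2$ be its two largest inner products with the vectors, and let $j$ attain $a_1$. Then $a_1\le1$ and $a_1+a_2\le\sqrt3$. For $i\ne j$, half of $g_i$ has $j\notin A$, so
$$R_{g_i}(\theta)\ge\tfrac12-\tfrac12\big[(a_1-\tfrac12)_++(a_2-\tfrac12)_+\big]\ge1-\tfrac{\sqrt3}2>\tfrac1{10}.$$
Each model thus serves at most one $g_i$, and a $(1/2,1/10)$-Pareto portfolio needs $m$ models.

## Appendix B: Analysis of Algorithms 1 and 2

For a target $\theta$, write $\Delta(x;z)=\ell(x;z)-\ell(\theta;z)$. Convexity gives $\langle\nabla\ell(x;z),x-\theta\rangle\ge\Delta(x;z)$. Since projection is nonexpansive,
$$\|T_\alpha(x;z)-\theta\|^2\le\|x-\theta\|^2-\alpha^2-2\alpha\big(\Delta(x;z)-\alpha\big).\tag{4}$$

### B.1 Proof of Lemma 5.3

**Part 1.** Let $p(x)$ be the probability that the walk, started at $x$, outputs a point of $D_\lambda(\theta)$. Put $\Phi(x)=\lambda\|x-\theta\|^2$. We prove by induction on $n\ge0$ that
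$$p(x)\ge\tfrac12e^{-\Phi(x)}\quad\text{for all }x\in\Theta\text{ with }\Phi(x)<n.$$
The case $n=0$ is vacuous. Suppose the claim holds for $n$, and let $\Phi(x)<n+1$.

If $x\in D_\lambda(\theta)$, then $p(x)\ge1/2$, because the walk stops immediately with that probability.

Otherwise (1) fails for some $j\ge1$. With probability at least $2^{-j-1}\cdot2^{j+1}e^{-j^2}=e^{-j^2}$, the first step has $J=j$ and $\Delta(x;Z)>j/\sqrt\lambda$. On this event, (4) shows that the next point $x'$ satisfies $\Phi(x')\le\Phi(x)-j^2<n$. The Markov property and the induction hypothesis give
$$p(x)\ge e^{-j^2}\cdot\tfrac12e^{-\Phi(x)+j^2}=\tfrac12e^{-\Phi(x)}.$$
This completes the induction. Part 1 follows because $\Phi(\theta_0)\le\lambda$.

**Part 2.** Let $W=\sqrt\lambda\,\Delta(x;Z)$, $s=\sqrt{\log(1/P(g))}$ and $j_0=\lfloor s\rfloor+2$. Pointwise, $W\le j_0+\sum_{j\ge j_0}\mathbf 1\{W>j\}$. For $j\ge j_0$ we have $s^2\le(j-1)^2$. Hence (1) gives
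$$\mathbb E[W\mid Z\in g]\le j_0+\sum_{j\ge j_0}2^{j+1}e^{s^2-j^2}\le s+2+\sum_{j\ge2}2^{j+1}e^{1-2j}.$$
The last sum equals $8e^{-3}/(1-2e^{-2})<1$. ∎

### B.2 Proof of Theorem 5.4

Put $r=\sqrt{\log N}$. If $r\le7$, take $F=\{\theta_0\}$, whose loss exceeds that of any model by at most $1$.

Suppose $r>7$, and set $\lambda=(r-1)^2$ and $\lambda'=r^2(r-1)^2$. Let $F$ consist of $N$ independent draws from $\mu_\lambda$. Define the set of targets that $F$ misses:
$$U=\{x\in\Theta:F\cap D_\lambda(x)=\emptyset\}.$$
By Lemma 5.3(1), each fixed $x$ lies in $U$ with probability at most $\exp(-Ne^{-\lambda}/2)=\exp(-e^{2r-1}/2)$. Fubini's theorem and Markov's inequality give
$$\Pr\big(\mu_{\lambda'}(U)\ge\tfrac12e^{-\lambda'}\big)\le2\exp\big(r^4-\tfrac12e^{2r-1}\big)\le e^{-r^2}=\frac1N,$$
where we used $e^{2r-1}/2\ge r^4+r^2+1$ for $r\ge7$.

Fix any $F$ with $\mu_{\lambda'}(U)<e^{-\lambda'}/2$, and let $\theta\in\Theta$ be arbitrary. By Lemma 5.3(1), the set $D_{\lambda'}(\theta)$ has larger $\mu_{\lambda'}$-measure than $U$. It therefore contains a point $x\notin U$, and we can choose $\theta'\in F\cap D_\lambda(x)$.

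Let $g$ be any group and $s=\sqrt{\log(1/P(g))}$. Applying Lemma 5.3(2) to the pairs $(\theta',x)$ and $(x,\theta)$ yields
$$R_g(\theta')-R_g(\theta)\le(s+3)\Big(\frac1{r-1}+\frac1{r(r-1)}\Big)=\frac{s+3}r+\frac{2(s+3)}{r(r-1)}.$$
If $s+3\le2(r-1)$, this is at most $(s+7)/r$. Otherwise $(s+7)/r>2$, and (2) holds because $\Theta$ has diameter at most $2$.

Finally, (3) follows by taking $N=\lceil\exp(\kappa(\sqrt L+7)^2)\rceil$. ∎

### B.3 Proof of Lemma 5.5

Build $I$ sequentially, including $t$ exactly when $\Delta(x_t;z_t)>\alpha$. Then $x_t$ depends only on $z_1,\dots,z_{t-1}$. Put $Y_t=(\Delta(x_t;z_t)-\alpha)_+$. Summing (4) over $t\in I$ gives
$$\alpha^2|I|+2\alpha\sum_{t=1}^bY_t\le1.$$
Since $Y_t>0$ for $t\in I$, we obtain $|I|<1/\alpha^2$ and $\sum_tY_t\le1/(2\alpha)$. The distance $\|x_t-\theta\|$ never increases, so $0\le Y_t\le1$.

The function $H(x)=\mathbb E(\Delta(x;Z)-\alpha)_+$ is convex, and $\mathbb E[Y_t\mid z_1,\dots,z_{t-1}]=H(x_t)$. From $e^{-y}\le1-y/2$ on $[0,1]$, we get
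$$\mathbb E[e^{-Y_t}\mid z_1,\dots,z_{t-1}]\le e^{-H(x_t)/2}.$$
Thus $\mathbb E\exp\big(\sum_t(H(x_t)/2-Y_t)\big)\le1$. By Markov's inequality and convexity, with probability at least $1-e^{-u}$,
$$bH(\bar x_I)\le\sum_tH(x_t)\le2\sum_tY_t+2u\le\frac1\alpha+2u.$$
Every group of mass at least $\rho$ satisfies $R_g(\bar x_I)-R_g(\theta)\le\alpha+H(\bar x_I)/\rho$, which proves the lemma. ∎

### B.4 Proof of Theorem 5.6

Set
$$\alpha=\frac\delta3,\qquad b=\Big\lceil\frac3{\rho\alpha^2}\Big\rceil,\qquad Q=\Big\lceil\alpha\Big(\frac{(\sqrt L+7)^2}{\alpha^2}+1+\log\frac1\zeta\Big)\Big\rceil.$$
By (3), there is a $(\rho,\alpha)$-Pareto portfolio $C$ with $\log|C|\le(\sqrt L+7)^2/\alpha^2+1$. Fix it before drawing the sample. The algorithm does not need to know $C$.

Apply Lemma 5.5 with $u=1/\alpha$ to each member of $C$. A block fails to match that member within $2\alpha$ with probability at most $e^{-1/\alpha}$. The blocks are independent, so the probability that some member is unmatched by all blocks is at most $|C|e^{-Q/\alpha}\le\zeta$. Outside this event, the output is a $(\rho,3\alpha)$-Pareto portfolio.

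The sample size $Qb$ has the stated order. For the number of models, we use $\sum_{j\le v}\binom bj\le(eb/v)^v$, valid for $0<v\le b$. With $v=1/\alpha^2$, it gives $|F|\le Q(4e/\rho)^{1/\alpha^2}$. ∎

## Appendix C: Proofs of the Optimality Results

For a $k$-subset $S\subseteq[m]$, write $u_S=\mathbf 1_S/\sqrt k$. If $S$ is uniformly random and $B\subseteq[m]$ is fixed, then for integers $1\le j\le k$,
$$\Pr(|S\cap B|\ge j)\le2^k(|B|/m)^j.\tag{5}$$
To see this, list $S$ in random order and take a union bound over sets of $j$ positions.

### C.1 Proof of Theorem 6.1

We first prove a counting bound. For integers $1\le h\le k<\kappa$, put $m=\lfloor h/\rho\rfloor$ and $\xi=k^{-1/2}-\delta>0$. We claim that
$$N^*(\rho,\delta)\ge2^{-k}(m\xi^2)^{k-h+1}.\tag{6}$$
We may assume $m\xi^2>1$, which implies $m>k$. Let $P$ be uniform on $[m]$, and let $\ell(\theta;i)=1-\theta_i$ on the unit ball. Every set of $h$ indices has mass at least $\rho$.

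Suppose $\theta'$ matches $u_S$ in the sense of Definition 3.1. Then fewer than $h$ indices $i\in S$ have $\theta'_i<\xi$, since $h$ such indices would form a violating group. So $S$ contains at least $k-h+1$ elements of $B=\{i:\theta'_i\ge\xi\}$. Because $|B|\le\xi^{-2}$, inequality (5) shows that one model matches at most a fraction $2^k(m\xi^2)^{-(k-h+1)}$ of the vectors $u_S$. This proves (6).

**Part 1.** The upper bound is (3). The lower bound is trivial unless $s=\sqrt L>5$. In that case, set
$$\eta=1/s,\qquad k=\lfloor(1-\eta)^2\kappa\rfloor\ge1,\qquad h=\lceil\eta k\rceil.$$
Then $\xi\ge\eta/\sqrt k$, $m\ge\eta k/(2\rho)$ and $k-h+1\ge(1-\eta)k$. In particular, $\log(m\xi^2)\ge s^2-\log2-3\log s>0$. By (6),
$$\log N^*\ge k\big(s^2-s-2\log2-3\log s\big)\ge k(s^2-3s).$$
Since $(1-\eta)^2\ge1/2$, we also have $k\ge(1-\eta)^2(\kappa-2)\ge(1-2/s)(\kappa-2)$. Multiplying these bounds gives $\log N^*\ge(\kappa-2)(s^2-5s)$.

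**Part 2.** Put $k=\lfloor\kappa\rfloor<\kappa$. The lower bound is (6) with $h=1$, using $m\ge1/(2\rho)$.

For the upper bound, let $\alpha=(k+1)^{-1/2}<\delta$ and $\gamma=(\delta-\alpha)/2$. By (3), fix a $(\rho,\gamma)$-Pareto portfolio $C$ with $\log|C|=O_\kappa(\log(e/\rho))$. Run Algorithm 2 with step size $\alpha$ and
$$b=\Big\lceil\frac{1/\alpha+2}{\rho\gamma}\Big\rceil,\qquad Q=\lfloor\log|C|\rfloor+1.$$
By Lemma 5.5 with $u=1$, all members of $C$ are matched within $\alpha+\gamma$ with probability at least $1-|C|e^{-Q}>0$. The output is then a $(\rho,\delta)$-Pareto portfolio. The condition $|I|<1/\alpha^2$ means $|I|\le k$, so its size is at most $Q(b+1)^k=O_\kappa(\rho^{-k}\log(e/\rho))$. ∎

### C.2 The Hard Population

Under the hypotheses of Theorem 6.2, set
$$k=\lfloor\kappa/200\rfloor,\qquad m=\lfloor k/(4\rho)\rfloor,\qquad q=10\sqrt k/m.$$
Then $k\ge\max\{100,\kappa/400\}$, $4\rho\le k/m\le8\rho$ and $q\le80\rho/\sqrt k<1/2$.

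Let $\mathcal S$ be a maximal family of $k$-subsets of $[m]$ whose pairwise intersections have size at most $k/2$. By maximality, every $k$-subset meets some member in more than $k/2$ elements. Inequality (5) therefore gives
$$|\mathcal S|\ge(32\rho)^{-k/2}\ge\rho^{-k/4}.\tag{7}$$

For each $S\in\mathcal S$, let $e_S\in\mathbb R^D$ be a unit vector with nonnegative entries, to be chosen later. Models are pairs $\theta=(x,y)$ in the unit ball of $\mathbb R^m\times\mathbb R^D$. For $A\subseteq\mathcal S$, define the closed convex set
$$K_A=\{(x,y)\in\mathbb R^m\times\mathbb R^D:\langle x,u_S\rangle-\langle y,e_S\rangle\le\tfrac25\text{ for all }S\in A\}.$$
The population has three types of record.

| Type | Mass | Content | Loss |
|---|---|---|---|
| 0 | $1/2$ | nothing | $0$ |
| 1 | $1/4$ | a uniform index $i\in[m]$ | $3-x_i$ |
| 2 | $1/4$ | a set $A$ containing each $S\in\mathcal S$ independently with probability $q$, and the vectors $(e_S)_{S\in A}$ | $3+\frac12\mathrm{dist}(\theta,K_A)^2$ |

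Half the squared distance to a closed convex set is convex and $1$-smooth, and the norm of its gradient equals the distance. Since $0\in K_A$, all losses are $1$-Lipschitz on the ball. Losses of types 1 and 2 lie in $[2,4]$.

Let $g_S$ consist of the type 1 records with $i\in S$ and the type 2 records with $S\in A$. Then $\rho\le P(g_S)\le1/2$. At least half of its complement has loss zero, so $R_{g_S^c}\le2\le R_{g_S}$. Hence $V_{g_S}=R_{g_S}$.

**Lemma C.1.** If $V_{g_S}(x,y)\le\min_\Theta V_{g_S}+\delta$, then $\langle y,e_S\rangle>1/10$.

*Proof.* The fraction of type 1 records in $g_S$ is $w=(1+10/\sqrt k)^{-1}\ge1/2$. With $t=\langle x,u_S\rangle$,
$$R_{g_S}(\theta)=3+\frac w{\sqrt k}\Big(-t+5\,\mathbb E\big[\mathrm{dist}(\theta,K_A)^2\mid S\in A\big]\Big).\tag{8}$$

The model $(\frac45u_S,\frac25e_S)$ lies in the unit ball. It belongs to every $K_A$: the constraint for $S$ holds with equality, and for $S'\ne S$ we have $\langle u_S,u_{S'}\rangle\le1/2$ and $\langle e_S,e_{S'}\rangle\ge0$. For this model, the expression in parentheses in (8) equals $-4/5$.

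Now suppose $\langle y,e_S\rangle\le1/10$. Whenever $S\in A$, the constraint for $S$ gives $\mathrm{dist}(\theta,K_A)\ge(t-\frac12)_+/\sqrt2$. The expression in parentheses is then at least
$$-t+\tfrac52\big(t-\tfrac12\big)_+^2\ge-\tfrac35.$$
The excess risk is therefore at least $w/(5\sqrt k)\ge1/(10\sqrt k)>\delta$. ∎

### C.3 Proof of Theorem 6.2

**Part 1.** Take $D=|\mathcal S|$ and let the $e_S$ be the standard basis vectors. Let $\Pi$ be the orthogonal projection onto the span of a minimax portfolio. By Lemma C.1, for each $S$ the span contains a vector of norm at most one whose inner product with $(0,e_S)$ exceeds $1/10$. Thus $\|\Pi(0,e_S)\|>1/10$. By (7), the dimension of the span is
$$\operatorname{tr}\Pi\ge\sum_{S\in\mathcal S}\|\Pi(0,e_S)\|^2\ge\frac{|\mathcal S|}{100}\ge\frac{\rho^{-\kappa/1600}}{100}.$$

**Part 2.** Put $r=\lceil400\log(4N)\rceil$ and $D=400r$, so that $m+D=O(\kappa/\rho+\log N)$. Split the $D$ coordinates into $r$ blocks of $400$. Draw the vectors $e_S$ independently, each with one uniformly chosen coordinate per block equal to $1/\sqrt r$ and all others zero.

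For a fixed $y$ with $\|y\|\le1$, the variable $\langle y,e_S\rangle$ has mean at most $1/20$, by Cauchy–Schwarz. It is a sum of $r$ independent terms. The $j$th term lies in an interval of length at most $\sqrt{2/r}\,\|y^{(j)}\|$, where $y^{(j)}$ is the $j$th block of $y$. Hoeffding's inequality gives
$$\Pr\big(\langle y,e_S\rangle>1/10\big)\le e^{-r/400}\le\frac1{4N}.\tag{9}$$

Call $S$ *unseen* if no sampled type 2 record has $S\in A$. Suppose that
$$n\le\frac{k^{3/2}L}{1280\,\rho},$$
so that $2qn\le kL/8$. Conditionally on the types of the records, the sets $S$ are unseen independently, each with probability at least $(1-q)^n\ge e^{-2qn}\ge e^{-kL/8}$. By (7), the probability that none is unseen is at most $\exp(-e^{kL/8})\le1/4$.

Now condition on the sample and on the algorithm's randomness, and suppose that some $S$ is unseen. Take the first such $S$ in a fixed order. The types, the indices and the sets $A$ are independent of the vectors, and no sampled record contains $e_S$. The output is therefore fixed, while $e_S$ still has its original distribution. By (9), a union bound and Lemma C.1, with conditional probability at least $3/4$ none of the returned models is $\delta$-optimal for $V_{g_S}$.

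The overall failure probability is at least $9/16$. Some fixed choice of the vectors $(e_S)$ thus gives failure probability greater than $1/2$. Since $k\ge\kappa/400$, the condition on $n$ holds whenever $n\le c\,\kappa^{3/2}L/\rho$ for a sufficiently small absolute constant $c$. ∎
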